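# Adjustable Robust Reformulations of Two-Stage Regret Minimization under Joint Objective and Constraint Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Poursoltani and Delage showed that two-stage worst-case regret minimization is a two-stage robust linear program with fixed recourse, provided that uncertainty affects either the objective or the right-hand side. This paper removes that restriction. For rational problems over polytopes with a finite recourse value, we allow both to depend affinely on the same parameters. We construct in polynomial time an exact reformulation of absolute regret with fixed linear recourse, whose uncertainty set is a polyhedron cut by one convex quadratic inequality. A polyhedral set suffices for all data exactly when the objective and right-hand side parameters vary independently. When the constraint matrices are also uncertain, and bounds on primal and dual recourse solutions are known, we obtain a conservative polyhedral reformulation with error $\varepsilon$ and size logarithmic in $1/\varepsilon$. This rate is optimal among reformulations that add no first-stage variables. An uncertain technology matrix can rule out exactness over every semidefinite representable uncertainty set. For nonnegative profits we give corresponding results for relative regret, where exactness under shared parameters holds for each fixed target level.

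## 1 Introduction

A decision maker who cannot assign probabilities to scenarios may judge a plan by its worst-case regret (Savage 1951). This is the largest amount by which the plan can fall short of the best plan in hindsight. The criterion is hard to optimize, even for single-stage linear programs with interval costs (Averbakh and Lebedev 2005). It is therefore useful to convert regret problems into a form for which solution methods already exist.

Poursoltani and Delage (2022) found such a conversion. They reduced absolute and relative regret minimization to two-stage linear robust optimization with fixed recourse (TSLRO). Affine decision rules (Ben-Tal et al. 2004) and column-and-constraint generation (Zeng and Zhao 2013) then become available. Their theorem requires uncertainty to enter **either** the objective **or** the right-hand side. It thus excludes a newsvendor who knows neither price nor demand, and a producer with uncertain yields.

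This paper determines how far the conversion extends. By a reformulation we mean a model that reproduces the regret of every first-stage decision. Our contributions are the following.

- **An exact reformulation under joint uncertainty.** Suppose that the data are rational, the decision and uncertainty sets are polytopes, and the recourse value is finite. Let the objective and the right-hand side depend affinely on the same parameters. Then absolute regret has an exact TSLRO reformulation, computable in polynomial time, with a single convex quadratic inequality in its uncertainty set (Proposition 3). This is the main result. If the two groups of parameters vary independently, a polyhedral reformulation of linear size exists (Proposition 1).
- **A reformulation when all data are uncertain.** Let the technology and recourse matrices be uncertain too, and suppose that bounds on primal and dual recourse solutions are known. We give a polyhedral reformulation that overestimates regret by at most $\varepsilon$ and has size logarithmic in $1/\varepsilon$ (Proposition 5).
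- **Matching limits.** Polyhedral exactness fails for some data on every uncertainty polytope that is not a product (Proposition 8). The logarithmic size is optimal if no first-stage variables are added (Proposition 9). With an uncertain technology matrix, exactness can fail for all semidefinite representable uncertainty sets, whatever their size (Proposition 10).

For nonnegative profits, Proposition 6 transfers the positive results to relative regret. One limitation remains there: under shared parameters, our exact model tests a prescribed level of relative regret and does not optimize that level.

Section 2 reviews earlier work, and Section 3 fixes the models and assumptions. Sections 4 and 5 treat absolute and relative regret. Section 6 proves the limits.

## 2 Literature Review

Early methods for two-stage regret problems are decomposition algorithms. Assavapokee et al. (2008b) let all data vary over a finite list of scenarios. Assavapokee et al. (2008a) treat binary first-stage decisions with interval uncertainty in the right-hand side and technology matrix. Ng (2013) allows both objective and right-hand side uncertainty, but obtains a conservative approximation for a special class of penalty objectives. Ning and You (2018) suggested a robust reformulation for right-hand side uncertainty.

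The closest work is Poursoltani and Delage (2022), whose propositions we cite by their numbers in the July 2019 version. We know of no later exact TSLRO reformulation under joint uncertainty. Becker et al. (2026) reduce an uncertainty polytope to its vertices when the profit of each decision is affine in the parameters. Two-stage profits generally lack this property.

Table 1: Robust reformulations of two-stage absolute regret

| Reference | Uncertain data | Accuracy | New uncertainty set |
|---|---|---|---|
| Poursoltani and Delage (2022) | Objective or right-hand side | Exact | Polyhedron |
| Proposition 1 | Both, independent | Exact | Polyhedron |
| Proposition 3 | Both, arbitrarily coupled | Exact | Polyhedron and one convex quadratic |
| Proposition 5 | All data | Additive $\varepsilon$ | Polyhedron |

Under coupling, the adversary solves a nonconvex quadratic program whose linear term depends on the first-stage decision. Two known devices come close to what we need. Xia et al. (2020) turn a quadratic program into a mixed-integer linear program through its optimality conditions. Those conditions contain the linear term, so here they would give a decision-dependent uncertainty set. Santana and Dey (2020) show that the convex hull of a quadratic equation over a polytope is second-order cone representable. Their recursion over faces has exponential size. Our Lemma 4 also works face by face, but lets the adversary name the face through a short certificate. Short rational witnesses for quadratic programming go back to Vavasis (1990).

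Several tools are borrowed. Products with binary digits are linearized as in Glover (1975) and McCormick (1976), and integrality is enforced by a penalty as in Raghavachari (1969). Polyhedral approximations of logarithmic size, and lower bounds for them by counting, originate with Ben-Tal and Nemirovski (2001). We use the sawtooth approximation of Yarotsky (2017), which Beach et al. (2022) applied to quadratic optimization. Proposition 10 rests on a theorem of Bodirsky et al. (2022).

## 3 Regret Models and Their TSLRO Representations

The profit of a first-stage decision $x\in\mathcal X\subseteq\mathbb R^{n_x}$ in a scenario $\zeta\in\mathcal U\subseteq\mathbb R^{n_\zeta}$ is

$$h(x,\zeta):=\sup_{y\in\mathbb R^{n_y}}\{c(\zeta)^Tx+d(\zeta)^Ty:\ A(\zeta)x+B(\zeta)y\le\psi(\zeta)\}.\tag{1}$$

There are $m$ constraints, and all data are affine in $\zeta$. A profit term depending only on $\zeta$ can be included through a first-stage variable fixed at one. Let $N$ be $n_x+n_y+n_\zeta+m$ plus the number of inequalities describing $\mathcal X$ and $\mathcal U$.

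Write $h^*(\zeta):=\sup_{x'\in\mathcal X}h(x',\zeta)$, and for $\beta\in[0,1]$ put

$$R_\beta(x):=\sup_{\zeta\in\mathcal U}\{\beta h^*(\zeta)-h(x,\zeta)\}.\tag{2}$$

The worst-case absolute regret is $R_1$. The weight $\beta$ is a standard way to handle relative regret as well (see, e.g., Anunrojwong et al. 2024).

**Definition 1.** *Problem (1) has "coupled uncertainty" if $A$ and $B$ are constant. It has "independent uncertainty" if, in addition, $\zeta=(\xi,\eta)$ ranges over $\mathcal U=\mathcal U_1\times\mathcal U_2$, the vector $\psi$ depends only on $\xi$, and $c,d$ depend only on $\eta$.*

The two cases of Poursoltani and Delage arise when $\mathcal U_1$ or $\mathcal U_2$ is a point.

**Definition 2.** *A "TSLRO representation" of a function $F$ on a set $\mathcal Z$ is an identity*

$$F(z)=\sup_{w\in\mathcal W}\ \inf_y\{r_0(z,w)+e^Ty:\ Ey\le r(z,w)\},\qquad z\in\mathcal Z,\tag{3}$$

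*where $\mathcal W$ is nonempty and convex, $e$ and $E$ are constant, and $r_0,r$ are affine in each of $z$ and $w$ separately. It is "polyhedral" if $\mathcal W$ is a polyhedron. Its size is its total number of variables and constraints.*

Minimizing (3) over a polyhedron is a TSLRO problem. Restricting $y$ to be affine in $w$ and dualizing gives a conservative approximation. This is a linear program when $\mathcal W$ is a polyhedron, and a second-order cone program when $\mathcal W$ also has a convex quadratic constraint.

**Assumption 1.** *The sets $\mathcal X$ and $\mathcal U$ are nonempty polyhedra, and $h^*$ is finite on $\mathcal U$.*

**Assumption 2.** *The data are rational, and $\mathcal X$ and $\mathcal U$ are nonempty polytopes. An integer $K\ge1$ is given that bounds their coordinates in absolute value. For all $(x,\zeta)\in\mathcal X\times\mathcal U$, problem (1) has a primal optimal solution $y$ and a dual optimal solution $\rho$ with $\|y\|_\infty,\|\rho\|_\infty\le K$.*

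Suppose that $B$ is constant and $h$ is finite on the rational polytope $\mathcal X\times\mathcal U$. Then a suitable $K$ can be computed in polynomial time. Indeed, one can choose optimal $y$ and $\rho$ whose nonzero entries solve nonsingular square systems drawn from $B$ and $B^T$, and apply Cramer's rule. The bound $K$ is therefore an additional hypothesis only when $B$ is uncertain.

## 4 TSLRO Reformulations for Absolute Regret

We keep $\beta$ general for use in Section 5. Setting $\beta=1$ gives the results for absolute regret.

### 4.1 The Case of Independent Uncertainty

Write $\mathcal U_2=\{\eta:P\eta\le q\}$, $c(\eta)=c+C\eta$ and $d(\eta)=d+D\eta$. Let

$$\mathcal W:=\{(\xi,x',y'):\ \xi\in\mathcal U_1,\ x'\in\mathcal X,\ Ax'+By'\le\psi(\xi)\}.$$

**Proposition 1.** *Under Assumption 1 and independent uncertainty, the function $(x,\beta)\mapsto R_\beta(x)$ has the following polyhedral TSLRO representation on $\mathcal X\times[0,1]$, of size $O(N)$:*

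$$\begin{aligned}R_\beta(x)=\sup_{(\xi,x',y')\in\mathcal W}\ \inf_{y,\ \lambda\ge0}\quad&c^T(\beta x'-x)+d^T(\beta y'-y)+q^T\lambda\\ \text{s.t.}\quad&Ax+By\le\psi(\xi),\\&P^T\lambda=C^T(\beta x'-x)+D^T(\beta y'-y).\end{aligned}\tag{4}$$

*Proof.* Since $\beta\ge0$ and $\mathcal U$ is a product, $R_\beta(x)$ is the supremum over $w=(\xi,x',y')\in\mathcal W$ of

$$G(w):=\sup_{\eta\in\mathcal U_2}\{\beta c(\eta)^Tx'+\beta d(\eta)^Ty'-h(x,\xi,\eta)\}.$$

If (1) is infeasible at $(x,\xi)$, both $G(w)$ and the infimum in (4) equal $+\infty$. Otherwise $h(x,\xi,\eta)$ is finite for every $\eta\in\mathcal U_2$. Dualizing it shows that $G(w)$ equals $c^T(\beta x'-x)+\beta d^Ty'$ plus

$$\sup_{\eta,\ \rho\ge0}\{\eta^T(C^T(\beta x'-x)+\beta D^Ty')-(\psi(\xi)-Ax)^T\rho:\ P\eta\le q,\ B^T\rho-D\eta=d\}.$$

This linear program is feasible, so its value equals that of its dual. With Lagrangian terms $\lambda^T(q-P\eta)$ and $y^T(B^T\rho-D\eta-d)$, the dual gives the inner problem of (4). □

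Formula (4) combines the lifting in Proposition 2 of Poursoltani and Delage with the dual form in the proof of their Proposition 8. It also gives a common extension of their two simplex conditions.

**Corollary 2.** *In the setting of Proposition 1, let $\mathcal W_0\subseteq\mathcal W$ be a simplex. Suppose that for every $(\xi,\eta)\in\mathcal U$ it contains a point $(\xi,x',y')$ whose profit is $h^*(\xi,\eta)$. Then (4) holds with $\mathcal W_0$ in place of $\mathcal W$, and affine decision rules are optimal in that model.*

*Proof.* The first step of the preceding proof remains valid for $\mathcal W_0$, and the rest is pointwise in $w$. Fix $(x,\beta)$. If the inner problem is infeasible at a vertex of $\mathcal W_0$, both values are $+\infty$. Otherwise, interpolate optimal inner solutions at the vertices, as in Bertsimas and Goyal (2012). The resulting affine rule is feasible, and its objective is largest at a vertex. □

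### 4.2 The Case of Coupled Uncertainty

Coupling changes the nature of the problem. Consider a newsvendor with order $x\in[0,1]$, unit cost one, demand $s\in[0,1]$ and price $2-s$. Then $h(x,s)=(2-s)\min(x,s)-x$ and $h^*(s)=s(1-s)$. The regret is $(1-s)(s-x)$ for $s\ge x$, and $x-s$ otherwise. Hence

$$R_1(x)=\max\{(1-x)^2/4,\ x\}.$$

The worst scenario can lie in the interior, and the optimal order $3-2\sqrt2$ is irrational. The next result shows that one convex quadratic inequality accounts for all the curvature that coupling can create.

**Proposition 3.** *Suppose that Assumption 2 holds, uncertainty is coupled, and $\beta\in[0,1]$ is rational. Then $R_\beta$ has a TSLRO representation on $\mathcal X$ in which $\mathcal W$ is described by linear constraints and one convex quadratic inequality. Its recourse problem is always feasible. It can be constructed in time polynomial in the encoding length of the data, $K$ and $\beta$.*

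The proof depends on a lemma about quadratic programs. The essential point is that $\mathcal W$ and $M$ do not depend on the linear term $a$.

**Lemma 4.** *Let $\mathcal P\subseteq\mathbb R^n$ be a nonempty polytope given by rational inequalities, and let $f$ be a quadratic polynomial with rational coefficients. One can construct in polynomial time a number $M>0$ and a set $\mathcal W$, described by linear constraints and one convex quadratic inequality, with the following property. The coordinates of $\mathcal W$ include $u\in\mathcal P$, a scalar $\theta$ and a vector $\sigma$ with entries in $[0,1]$, and for every $a\in\mathbb R^n$,*

$$\max_{u\in\mathcal P}\{f(u)+a^Tu\}=\max_{\mathcal W}\{\theta+a^Tu-M\delta(\sigma)\},\qquad\delta(\sigma):=\sum_i\min(\sigma_i,1-\sigma_i).\tag{5}$$

*Proof.* Put $\nu=n+1$ and $\hat u=(1,u)$. We may assume that $f(u)=\hat u^TQ\hat u$ with $Q$ symmetric and integral, since multiplying $f$ by a positive integer can be undone by rescaling $\theta$ and $M$. Let $|Q|:=\sum_{i,j}|Q_{ij}|$.

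For $V\in\mathbb R^{\nu\times\nu}$ with first row $v^T$, $L\in\mathbb R^{4\nu\times\nu}$ and $\ell\in\mathbb R^\nu$, define

$$\Delta:=V^TQV+L^TL-\ell v^T-v\ell^T.$$

Call $(V,L,\ell)$ a *certificate* if $\Delta=0$. Expanding $\alpha^T\Delta\alpha$ gives, for all $\alpha\in\mathbb R^\nu$,

$$2\ell^T\alpha-\|L\alpha\|_2^2=(V\alpha)^TQ(V\alpha)+2\ell^T\alpha\,(1-v^T\alpha)-\alpha^T\Delta\alpha.\tag{6}$$

If $\Delta=0$ and $V\alpha=\hat u$, then $v^T\alpha=1$ and both sides of (6) equal $f(u)$.

*Step 1: every maximizer has a short integer certificate.* Let $u$ maximize $f(u)+a^Tu$, and let $\mathcal F$ be the face of $\mathcal P$ with $u$ in its relative interior. If $p$ is parallel to $\mathcal F$, then $u\pm\tau p\in\mathcal P$ for small $\tau>0$. Adding the two optimality inequalities gives $(0,p)^TQ(0,p)\le0$.

By Carathéodory's theorem, $\hat u=V_0\lambda$, where $\lambda$ lies in the unit simplex and the columns of $V_0$ are $\hat p_0,\dots,\hat p_n$ for vertices $p_j$ of $\mathcal F$. Repetitions are allowed. The first row of $V_0$ is $\mathbf 1^T$. Put $D_0:=V_0-\hat p_0\mathbf 1^T$. By the previous paragraph, $H:=-D_0^TQD_0$ is positive semidefinite. Moreover,

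$$V_0^TQV_0+H=\ell_0\mathbf 1^T+\mathbf 1\ell_0^T,\qquad\ell_0:=D_0^TQ\hat p_0+\tfrac12(\hat p_0^TQ\hat p_0)\mathbf 1.$$

Symmetric Gaussian elimination gives $H=\sum_{j=1}^\nu\gamma_jl_jl_j^T$ with rational vectors $l_j$ and rational $\gamma_j\ge0$. By Lagrange's four-square theorem, a nonnegative rational $i/k=ik/k^2$ is a sum of four rational squares. Hence $H=L_0^TL_0$ for a rational $4\nu\times\nu$ matrix $L_0$, and $(V_0,L_0,\ell_0)$ is a rational certificate.

Let $T$ be the product of the denominators of its entries. Since $\Delta$ is homogeneous of degree two, $(TV_0,TL_0,T\ell_0)$ is an integer certificate. It satisfies $TV_0\alpha=\hat u$ with $\alpha=\lambda/T\in[0,1]^\nu$.

Vertices of $\mathcal P$ and the output of Gaussian elimination have polynomial encoding length (Schrijver 1986, Chapters 3 and 10). The other operations above preserve this property. Evaluating a fixed polynomial in the encoding length of $(\mathcal P,Q)$ therefore gives an integer $b$, independent of $a$, such that all entries of the integer certificate are smaller than $G:=2^b$ in absolute value. We also take $b$ large enough that $\|\hat u\|_\infty\le G$ on $\mathcal P$. The construction needs only $b$, and no certificate is computed.

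*Step 2: the set $\mathcal W$.* Let $g$ list the entries of $(V,L,\ell)$, which are now variables, and let $\chi=(g,\alpha)$. Impose

$$u\in\mathcal P,\qquad\alpha\in[0,1]^\nu,\qquad g_i=-G+\sum_{k=0}^b2^k\sigma_{ik},\qquad0\le\sigma_{ik}\le1.\tag{7}$$

Then $|\chi_j|\le G$ for all $j$, and binary $\sigma$ yields every integer vector $g$ with entries in $[-G,G-1]$. Introduce variables $z_{ikj}$ with

$$|z_{ikj}|\le G\sigma_{ik},\qquad|\chi_j-z_{ikj}|\le G(1-\sigma_{ik}).\tag{8}$$

The choice $z_{ikj}=\sigma_{ik}\chi_j$ satisfies (8). Conversely, the two inequalities bound $|z_{ikj}-\sigma_{ik}\chi_j|$ by $2G\sigma_{ik}$ and $2G(1-\sigma_{ik})$, respectively. The linear expression $[g_i\chi_j]:=-G\chi_j+\sum_k2^kz_{ikj}$ thus satisfies

$$\big|[g_i\chi_j]-g_i\chi_j\big|\le\omega:=2G^2\delta(\sigma).\tag{9}$$

Each entry of $V\alpha$, $L\alpha$, $\ell^T\alpha$ and $\Delta$ is a linear combination of products $g_i\chi_j$. Fix the order of the factors in each product, and extend the brackets by linearity. Define $\mathcal W$ by (7), (8) and

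$$[V\alpha]=\hat u,\qquad[\Delta]=0,\qquad\theta+\big\|[L\alpha]\big\|_2^2\le2[\ell^T\alpha].\tag{10}$$

The last constraint is convex quadratic, and all the others are linear. The description has polynomial length.

*Step 3: fractional digits do not pay.* Take any point of $\mathcal W$. By (9), brackets change each entry of $V\alpha$, $L\alpha$ and $\ell^T\alpha$ by at most $\nu\omega$. The unbracketed entries are at most $\nu G$ in absolute value. Since $[\Delta]=0$, each entry of $\Delta$ is at most $(|Q|+4\nu+2)\omega$ in absolute value.

By convexity, $\|[L\alpha]\|_2^2\ge\|L\alpha\|_2^2+2(L\alpha)^T([L\alpha]-L\alpha)$. So (10) gives

$$\theta\le2\ell^T\alpha-\|L\alpha\|_2^2+(2\nu+8\nu^3G)\omega.$$

The three terms on the right of (6) satisfy

$$\begin{aligned}|(V\alpha)^TQ(V\alpha)-f(u)|&=|(V\alpha-\hat u)^TQ(V\alpha+\hat u)|\le2\nu^2G|Q|\omega,\\|2\ell^T\alpha\,(1-v^T\alpha)|&\le2\nu^2G\omega,\\|\alpha^T\Delta\alpha|&\le\nu^2(|Q|+4\nu+2)\omega.\end{aligned}$$

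Adding these estimates yields

$$\theta\le f(u)+\nu^3G(18+3|Q|)\omega=f(u)+M\delta(\sigma),\qquad M:=6\nu^3G^3(6+|Q|).$$

Hence the right side of (5) is at most the left side.

For the converse, take a maximizer $u$ with its certificate and vector $\alpha$ from Step 1. Encode the certificate by binary $\sigma$, and set $z_{ikj}=\sigma_{ik}\chi_j$ and $\theta=f(u)$. All brackets are then exact, so (6) shows that this point lies in $\mathcal W$. It has $\delta(\sigma)=0$ and attains the left side of (5). □

*Proof of Proposition 3.* Let $\mathcal P$ be the polytope of all $u=(\zeta,x',y',\rho)$ with

$$\zeta\in\mathcal U,\quad x'\in\mathcal X,\quad Ax'+By'\le\psi(\zeta),\quad\|y'\|_\infty\le K,\quad B^T\rho=d(\zeta),\quad\rho\in[0,K]^m.$$

For fixed $\zeta$, the constraints on $(x',y')$ and on $\rho$ separate. By Assumption 2, the maximum of $c(\zeta)^Tx'+d(\zeta)^Ty'$ is $h^*(\zeta)$. For $x\in\mathcal X$, the minimum of $c(\zeta)^Tx+(\psi(\zeta)-Ax)^T\rho$ is $h(x,\zeta)$. Thus

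$$R_\beta(x)=\max_{u\in\mathcal P}\{f(u)+x^T(A^T\rho-c(\zeta))\},\qquad f(u):=\beta c(\zeta)^Tx'+\beta d(\zeta)^Ty'-\psi(\zeta)^T\rho.$$

The quadratic $f$ does not involve $x$, and the other term is affine in $u$. Apply Lemma 4 and use $-\min(\sigma_i,1-\sigma_i)=\max(-\sigma_i,\sigma_i-1)$. This gives

$$R_\beta(x)=\max_{\mathcal W}\ \min_y\Big\{\theta+x^T(A^T\rho-c(\zeta))+M\sum_iy_i:\ y_i\ge-\sigma_i,\ y_i\ge\sigma_i-1\ \ \forall i\Big\},$$

which has the form (3). □

Proposition 3 is a structural result. Its model has polynomial size, but the polynomial and the constant $M$ are large. We make no claim about its numerical performance or about the quality of affine rules in it.

### 4.3 The Case of Uncertain Constraint Matrices

We now allow all data in (1) to vary. Put $\kappa:=2n_\zeta$ if $A$ and $B$ are constant, and $\kappa:=n_\zeta(n_x+n_y+m+2)$ otherwise. Let $\Gamma\ge1$ be an integer bounding the sum of the absolute values of all coefficients of $\zeta$ in $c,d,A,B,\psi$.

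**Proposition 5.** *Under Assumption 2, for every rational $\varepsilon\in(0,1/2]$ there is a function $F$ with*

$$R_\beta(x)\le F(x,\beta)\le R_\beta(x)+\varepsilon\qquad\text{on }\mathcal X\times[0,1]$$

*that has a polyhedral TSLRO representation of size $O(N+\kappa\log(\kappa K\Gamma/\varepsilon))$. The representation can be constructed in polynomial time, and its recourse problem is always feasible.*

*Proof. Step 1: moving all products into the objective.* By Assumption 2, the Lagrangian of (1) has a saddle point in $[-K,K]^{n_y}\times[0,K]^m$. Optimizing over these boxes in either order gives, with the argument $\zeta$ suppressed,

$$\begin{aligned}h(x,\zeta)&=\max_{\|y\|_\infty\le K}\{c^Tx+d^Ty-K\|(Ax+By-\psi)_+\|_1\}\\&=\min_{\rho\in[0,K]^m}\{\psi^T\rho+x^T(c-A^T\rho)+K\|d-B^T\rho\|_1\}.\end{aligned}$$

Let $u=(\zeta,x',y',\rho)$ range over $\mathcal P_0:=\mathcal U\times\mathcal X\times[-K,K]^{n_y}\times[0,K]^m$. Then $R_\beta(x)=\max_{u\in\mathcal P_0}\Theta(\Phi(u))$, where

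$$\begin{aligned}\Phi(u)&:=(c^Tx'+d^Ty',\ Ax'+By'-\psi,\ \psi^T\rho,\ c-A^T\rho,\ d-B^T\rho),\\\Theta(\Phi)&:=\beta\Phi_1-\beta K\|(\Phi_2)_+\|_1-\Phi_3-x^T\Phi_4-K\|\Phi_5\|_1.\end{aligned}$$

For every $(x,\beta)$, the function $\Theta$ is $K$-Lipschitz in the $\ell_1$ norm.

Each scalar component of $\Phi$ is an affine function plus at most $n_\zeta$ products $ab$. Here $a$ is a coordinate of $\zeta$, and $b$ is a linear form in $(x',y',\rho)$. There are at most $\kappa$ products in total, and $|a|,|b|\le K\Gamma$ on $\mathcal P_0$. With $\phi(s):=s(1-s)$,

$$ab=4K^2\Gamma^2\big(\phi(s_-)-\phi(s_+)\big),\qquad s_\pm:=\frac12+\frac{a\pm b}{4K\Gamma}\in[0,1].$$

List these affine functions as $s_1(u),\dots,s_J(u)$, where $J\le2\kappa$. Replacing each $\phi(s_j(u))$ by a variable $\tau_j$ turns $\Phi(u)$ into an affine map $\tilde\Phi(u,\tau)$. The function $\Theta(\tilde\Phi(u,\tau))$ is $\Lambda$-Lipschitz in $\tau$ for the $\ell_1$ norm, with $\Lambda:=4K^3\Gamma^2$.

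*Step 2: a linear program for $\phi$.* For $s\in[0,1]$, set $g_0=s$ and define

$$\mathcal T(s):=\{g\in\mathbb R^k:\ 0\le g_i\le\min(2g_{i-1},2-2g_{i-1}),\ i=1,\dots,k\},\qquad\pi(g):=\sum_{i=1}^k4^{-i}g_i.$$

Let $\phi_k(s):=\max_{g\in\mathcal T(s)}\pi(g)$. The tent map $t(s)=\min(2s,2-2s)$ satisfies $4\phi(s)=t(s)+\phi(t(s))$, and $r\mapsto r+\phi(r)$ increases on $[0,1]$. So every $g\in\mathcal T(s)$ satisfies $4\phi(g_{i-1})\ge g_i+\phi(g_i)$. Telescoping gives $\phi(s)\ge\pi(g)+4^{-k}\phi(g_k)$, with equality when $g_i=t(g_{i-1})$ for all $i$. Since $0\le\phi\le1/4$ on $[0,1]$,

$$0\le\phi(s)-\phi_k(s)\le4^{-k-1}.\tag{11}$$

*Step 3: letting the recourse check the adversary.* Choose the least $k$ with $4^k\ge\kappa\Lambda/\varepsilon$, and define

$$F(x,\beta):=\frac\varepsilon2+\max_{\substack{u\in\mathcal P_0\\ g^j\in\mathcal T(s_j(u))}}\ \min_{y^j\in\mathcal T(s_j(u))}\Big\{\Theta\big(\tilde\Phi(u,(\pi(g^j))_j)\big)+\Lambda\sum_j\big(\pi(g^j)-\pi(y^j)\big)\Big\}.$$

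The inner minimum sets $\pi(y^j)=\phi_k(s_j(u))$. By the Lipschitz bound, raising $\pi(g^j)$ to this same value cannot lower the objective. Therefore

$$F(x,\beta)-\varepsilon/2=\max_{u\in\mathcal P_0}\Theta\big(\tilde\Phi(u,(\phi_k(s_j(u)))_j)\big).$$

By (11), this differs from $R_\beta(x)$ by at most $2\kappa\Lambda4^{-k-1}\le\varepsilon/2$.

Finally, the two norms in $\Theta$ have nonpositive coefficients and do not involve the $y^j$. We may replace them by epigraph variables chosen by the adversary. The objective is then affine separately in $(x,\beta)$ and in the adversary's variables. Those variables range over a polyhedron independent of $(x,\beta)$. This is a representation (3) of size $O(N+\kappa k)$. □

## 5 TSLRO Reformulations for Relative Regret

**Assumption 3.** *The profit $h$ is nonnegative on $\mathcal X\times\mathcal U$.*

Define $RR(x):=\sup_{\zeta\in\mathcal U}(h^*(\zeta)-h(x,\zeta))/h^*(\zeta)$, with $0/0=0$, and put $t^*:=\inf_{x\in\mathcal X}RR(x)$. To a representation (3) with $z=(x,\beta)$ we associate the TSLRO problem

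$$\underset{x\in\mathcal X,\ \beta\in[0,1],\ y(\cdot)}{\text{maximize}}\ \beta\quad\text{s.t.}\quad Ey(w)\le r(z,w),\quad r_0(z,w)+e^Ty(w)\le0,\quad\forall w\in\mathcal W.\tag{12}$$

**Proposition 6.** *Let Assumption 3 hold.*

1. *In the setting of Proposition 1, a pair $(x,\beta)\in\mathcal X\times[0,1]$ is feasible in (12) exactly when $RR(x)\le1-\beta$. Thus (12) minimizes relative regret exactly.*
2. *In the setting of Proposition 3, fix a rational $t\in[0,1]$ and set $\beta=1-t$. The constraints of (12) then describe exactly the set $\{x\in\mathcal X:RR(x)\le t\}$.*
3. *In the setting of Proposition 5, suppose that $h^*\ge h_0>0$ on $\mathcal U$. Every optimal solution $(\hat x,\hat\beta)$ of (12) satisfies $RR(\hat x)\le1-\hat\beta\le t^*+\varepsilon/h_0$. If (12) is infeasible, every $x\in\mathcal X$ is within $\varepsilon/h_0$ of optimal.*

*Proof.* Clearing denominators shows that $RR(x)\le1-\beta$ if and only if $R_\beta(x)\le0$. Scenarios with $h^*=0$ cause no difficulty, since $h=0$ there. A linear minimization problem has value at most zero exactly when some feasible point does. So $(x,\beta)$ is feasible in (12) exactly when the represented function is at most zero there. This proves parts 1 and 2, and the first inequality in part 3.

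For the rest of part 3, take $x\in\mathcal X$ and put $\beta:=1-RR(x)-\varepsilon/h_0$. If $\beta\ge0$, then $\beta h^*-h\le-\varepsilon h^*/h_0\le-\varepsilon$ in every scenario. Thus $F(x,\beta)\le0$, and $(x,\beta)$ is feasible. It follows that $\hat\beta\ge1-RR(x)-\varepsilon/h_0$ for all $x$, the case $\beta<0$ being trivial. If (12) is infeasible, then $1-\varepsilon/h_0<RR(x)\le1$ for all $x$. □

Part 1 needs neither the strictly positive profit nor the change of variables used in Proposition 6 of Poursoltani and Delage. In part 2, the set $\mathcal W$ depends on $t$. We do not know whether one exact TSLRO model of polynomial size can also optimize $t$ under coupled uncertainty.

## 6 Optimality of the Reformulations

To make the negative results stronger, we allow additional first-stage variables. An *extended representation* of $F$ is an identity $F(x)=\inf_{\tilde x\in\mathbb R^p}\tilde F(x,\tilde x)$ on $\mathcal X$, where $\tilde F$ has the form (3) with arbitrary real data. Linear constraints on $(x,\tilde x)$ count as recourse constraints. In the polyhedral case, let $\mu$ be the number of inequalities describing $\mathcal W$ plus the number of rows of $E$.

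A set is *semidefinite representable* if it is a projection of the solution set of a linear matrix inequality. This class is closed under finite intersections, affine preimages and projections. We use two further known facts.

- **(F1)** The cone of affine functions that are nonnegative on a semidefinite representable set is semidefinite representable (Gouveia and Netzer 2011).
- **(F2)** The cone of symmetric $5\times5$ copositive matrices, those $Y$ with $v^TYv\ge0$ for all $v\ge0$, is not semidefinite representable (Bodirsky et al. 2022).

**Lemma 7.** *Let $\mathcal X$ be a full-dimensional polyhedron, and let $F:\mathcal X\to\mathbb R$ have an extended representation.*

1. *If it is polyhedral, $F$ is the maximum of at most $2^{(p+1)(\mu+2)}$ affine functions on $\mathcal X$.*
2. *If $\mathcal W$ is semidefinite representable, there is a semidefinite representable set $\mathcal S$ such that, for $x\in\mathcal X$,*

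$$F(x)<t\ \Longrightarrow\ (x,t)\in\mathcal S\ \Longrightarrow\ F(x)\le t.\tag{13}$$

*Proof.* Let $\tilde{\mathcal S}$ consist of the points $(x,\tilde x,t)$ for which the system $Ey\le r$, $e^Ty\le t-r_0$ is solvable for every $w\in\mathcal W$. Its projection $\mathcal S$ onto $(x,t)$ satisfies (13).

Let $E$ have $m'$ rows. By Farkas' lemma, solvability amounts to one inequality for each extreme ray of $\{\pi\ge0:[E^T\ e]\pi=0\}$. These rays have distinct supports, so there are at most $2^{m'+1}$ of them. Each requires an affine function of $w$, with coefficients affine in $(x,\tilde x,t)$, to be nonnegative on $\mathcal W$. Part 2 now follows from (F1).

Suppose that $\mathcal W$ is described by $s'$ linear inequalities. Nonnegativity on $\mathcal W$ amounts to equations for its lineality space, one inequality per minimal face, and one inequality per extreme recession direction modulo that space. These are at most $2^{s'+1}$ inequalities. So $\tilde{\mathcal S}$ is a polyhedron with at most $2^{\mu+2}$ facets.

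The polyhedron $\mathcal S$ is full-dimensional. Each of its facets is the image of a proper face of $\tilde{\mathcal S}$ of dimension at least $n_x$. Such a face has codimension at most $p+1$, so it is an intersection of at most $p+1$ facets. Hence $\mathcal S$ has at most $2^{(p+1)(\mu+2)}$ facets. By (13), $F(x)=\min\{t:(x,t)\in\mathcal S\}$ on $\mathcal X$, which proves part 1. □

The first consequence is that Proposition 1 cannot be extended to any other uncertainty polytope.

**Proposition 8.** *Let $\mathcal U$ be a polytope of pairs $(\xi,\eta)$ that is not the product of its two projections. There is a problem with $\mathcal X=[0,1]^3$, finite $h$, constant $A$ and $B$, $\psi$ depending only on $\xi$, and $c,d$ depending only on $\eta$, for which $R_1$ has no polyhedral extended representation.*

*Proof.* We first show that $\mathcal U$ has an edge along which both $\xi$ and $\eta$ change. Suppose not, and let a vertex maximize $a_1^T\xi+a_2^T\eta$. Each edge leaving it changes only one block, so neither $a_1^T\xi$ nor $a_2^T\eta$ increases along that edge. The vertex therefore maximizes both functions. Thus $\mathcal U$ has the same support function as the product of its projections, a contradiction.

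Parametrize such an edge $\mathcal E$ affinely by $s\in[0,1]$. Choose affine functions $a(\xi)$ and $b(\eta)$ that both equal $s$ on $\mathcal E$. With $K_0:=\max_{\mathcal U}|a|$, define

$$h_1(x_1,\zeta):=\max\{(1-b(\eta))y:\ -K_0\le y\le\min(x_1,a(\xi))\}.$$

The maximum is attained at an endpoint, so $h_1$ is Lipschitz in $\zeta\in\mathcal U$, uniformly in $x_1\in[0,1]$. The same holds for its regret $r_1(x_1,\zeta):=\max_{x_1'\in[0,1]}h_1(x_1',\zeta)-h_1(x_1,\zeta)$. On $\mathcal E$ we have $r_1=(1-s)(s-x_1)_+$, whose maximum is $(1-x_1)^2/4$.

Choose an affine function $e(\zeta)=e_1(\xi)+e_2(\eta)$ that is nonnegative on $\mathcal U$ and vanishes there exactly on $\mathcal E$. The distance to $\mathcal E$ is at most a constant times $e$ at the vertices of $\mathcal U$. By convexity, the same bound holds throughout $\mathcal U$. So for some $M>0$ and all $x_1\in[0,1]$,

$$\max_{\zeta\in\mathcal U}\{r_1(x_1,\zeta)-Me(\zeta)\}=(1-x_1)^2/4.$$

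Take $K_1\ge M\max_{\mathcal U}\max(|e_1|,|e_2|)$ and set

$$h(x,\zeta):=h_1(x_1,\zeta)+(K_1-Me_2(\eta))x_2+\max\{y:\ y\le2K_1x_3,\ y\le K_1-Me_1(\xi)\}.$$

This problem has the required form. The last two terms vanish at $x_2=x_3=0$, and their best total in hindsight is $2K_1-Me(\zeta)$. Therefore $R_1(x_1,0,0)=2K_1+(1-x_1)^2/4$. This is not piecewise affine, so Lemma 7 excludes a polyhedral extended representation. □

The quadratic inequality in Proposition 3 therefore cannot be dropped. We next bound the size of polyhedral approximations.

**Proposition 9.** *Let $\mathcal X=\mathcal U=[0,1]^n$ and $h(x,\zeta)=\sum_i(1-\zeta_i)\min(x_i,\zeta_i)$. If $R_1\le F\le R_1+\varepsilon$ on $\mathcal X$, every polyhedral extended representation of $F$ satisfies*

$$(p+1)(\mu+2)\ge\frac n2\log_2\frac n{274\,\varepsilon}.$$

*Proof.* As in the preceding proof, $R_1(x)=\|\mathbf 1-x\|_2^2/4$. By Lemma 7, $\mathcal X$ is covered by at most $2^{(p+1)(\mu+2)}$ convex cells on which $F$ is affine. If $x$ and $\bar x$ lie in one cell and $x^\circ$ is their midpoint, then

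$$R_1(x^\circ)+\varepsilon\ge F(x^\circ)\ge\tfrac12\big(R_1(x)+R_1(\bar x)\big)=R_1(x^\circ)+\|x-\bar x\|_2^2/16.$$

Each cell therefore lies in a ball of radius $4\sqrt\varepsilon$. The unit ball has volume at most $(2\pi\mathrm e/n)^{n/2}$, and $32\pi\mathrm e<274$. So each cell has volume at most $(274\,\varepsilon/n)^{n/2}$. Since $\mathcal X$ has volume one, the bound follows. □

This problem has coupled uncertainty with $K=1$, $N=O(n)$ and $\kappa=\Gamma=2n$. Proposition 5 gives a representation with $p=0$ and size $O(n\log(n/\varepsilon))$. For $p=0$ and $\varepsilon\le10^{-3}$, the two bounds agree up to an absolute constant.

Finally, Proposition 3 does not extend to an uncertain technology matrix.

**Proposition 10.** *There is a problem satisfying Assumption 2, in which only $A$ depends on $\zeta$, such that $R_1$ has no extended representation with a semidefinite representable set $\mathcal W$.*

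*Proof.* Let $\Sigma$ be the unit simplex in $\mathbb R^5$, and let $\zeta=(v,Z)\in\Sigma\times[0,1]^{5\times5}$. The first-stage decision is $x=(X,a)$, where $X\in[0,1]^{5\times5}$, $a\in\mathbb R^5_+$ and $\lambda:=\mathbf 1^Ta\le1$. Using entrywise $\ell_1$ norms, define

$$h(x,\zeta):=25\lambda-\langle X,Z\rangle-\|\lambda Z-av^T\|_1-\|\lambda v-a\|_1.$$

This is the maximum of $25\lambda+y_0+\sum_{i,j}y_{ij}+\sum_iy_i$ subject to

$$y_0\le-\langle X,Z\rangle,\qquad y_{ij}\le\pm(\lambda Z_{ij}-a_iv_j),\qquad y_i\le\pm(\lambda v_i-a_i).$$

Each right side is linear in $x$ with coefficients affine in $\zeta$. So only $A$ is uncertain. Assumption 2 holds because $B$ is constant and $h$ is finite.

In hindsight, $X=0$ is optimal, and $h((0,a),\zeta)$ is positively homogeneous in $a$. For $a\in\Sigma$, the triangle inequality and $\|v\|_1=1$ give

$$\|Z-av^T\|_1+\|v-a\|_1\ge\|Z-vv^T\|_1,$$

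with equality at $a=v$. The right side is at most $25$. Hence $h^*(\zeta)=25-\|Z-vv^T\|_1$. Also $\langle X,Z\rangle-\|Z-vv^T\|_1\le v^TXv$, with equality at $Z=vv^T$. It follows that

$$R_1(X,0)=25+\max_{v\in\Sigma}v^TXv.\tag{14}$$

Suppose that a representation exists, and take $\mathcal S$ from Lemma 7. The set

$$\mathcal C:=\{Y=Y^T:\ |Y_{ij}|\le\tfrac12\ \ \forall i,j,\quad((\tfrac12\mathbf 1\mathbf 1^T-Y,0),\tfrac{51}2)\in\mathcal S\}$$

is semidefinite representable. By (14), the regret at $(\frac12\mathbf 1\mathbf 1^T-Y,0)$ equals $\frac{51}2-\min_{v\in\Sigma}v^TYv$. By (13), every member of $\mathcal C$ is copositive, and $\mathcal C$ contains every strictly copositive $Y$ with $|Y_{ij}|\le\frac12$.

The closed conic hull of $\mathcal C$ is therefore the copositive cone. This hull is also the dual cone of the dual cone of $\mathcal C$. Two applications of (F1) show that it is semidefinite representable, which contradicts (F2). □
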